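# Kolmogorov Widths and the Limits of Distribution-Free Intervals in Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformalized robust principal component analysis gives intervals for the missing entries of a corrupted matrix, but its coverage bound loses the weight of the undetected corruptions. We study how far any method can improve on this. The target has rank at most $r$ up to deterministic noise of normalized $\ell_q$ norm at most $\sigma$, and at most a fraction $\beta$ of each row and column is corrupted. These parameters are known, and incoherence is not assumed. The observation probabilities are bounded away from one and known up to a constant factor.

For miscoverage $\alpha\le1/16$, and under a sample size condition, we bound the minimax interval length above and below by the same Kolmogorov width of an octahedron, with its arguments changed by constant factors. For bounded noise and $1/\beta$ polynomial in $r$, the length is infinite when $\alpha\lesssim\min\{\beta,r\beta^2\}$, of order $\sigma\sqrt r$ when $r\beta^2\lesssim\alpha\lesssim\beta$, and of order $\sigma$ when $\alpha\gtrsim\beta$. An example shows that the factor $\sqrt r$ can persist under perfect incoherence. For large square matrices with known uniform sampling and $2r\beta\le1$, the smallest miscoverage compatible with finite length on uncorrupted data converges to exactly $2r\beta^2$. The upper bounds are information-theoretic.

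## 1 Introduction

Robust principal component analysis (RPCA) separates a data matrix into a low-rank signal and a sparse set of gross errors. Convex programs (Candès et al., 2011; Chandrasekaran et al., 2011; Chen et al., 2013) and nonconvex algorithms (Yi et al., 2016) recover the signal when it is incoherent and the errors are sufficiently rare.

Yuan et al. (2026) proposed CP-RPCA to quantify uncertainty when such conditions may fail. They treat the approximately low-rank matrix as fixed, allow adversarial corruption locations, and ask for intervals that cover most of the unobserved entries. Their stated bound on average coverage is
$$1-\alpha-\mathbb E[\Delta]-\mathbb E[\xi].\tag{1}$$
Here $\Delta$ is the error in the calibration weights, and $\xi$ is the weight of the corrupted entries that survive trimming. If a fraction $\beta$ of the entries is corrupted and detection fails, then $\xi$ is about $\beta$ under uniform sampling. In that case (1) cannot certify coverage much above $1-\beta$.

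This raises two questions. Can any method guarantee coverage beyond $1-\beta$? If so, how long must its intervals be?

### 1.1 Related work

*Model-based* theory gives entrywise intervals for matrix completion (Chen et al., 2019) and entrywise error bounds for RPCA (Chen et al., 2021), under incoherence and independent noise. Limits on adaptive inference are known for Frobenius confidence balls in matrix completion (Carpentier et al., 2018) and for a scalar mean under mean-shift contamination (Wang et al., 2026).

*Distribution-free* intervals for missing entries were developed by Gui et al. (2023) and extended to matrix functionals by Lee et al. (2026). For independent calibration data, Clarkson et al. (2024) bound the effect of contamination and Wang (2026) analyzes trimming. These contamination analyses do not involve low-rank structure.

Without incoherence, a block-diagonal matrix can be both sparse and low rank. This standard obstruction rules out full recovery, and Tanner et al. (2019) give further ill-posedness results. Partial recovery is studied by Hazan et al. (2023) and Kelner et al. (2023) for matrix completion. Kong et al. (2023) recover low-rank Gaussian data from coordinate corruptions without incoherence. To our knowledge, no earlier work determines the trade-off between average coverage and length under deterministic noise and corruptions.

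Our answer involves the widths of octahedra, which have been studied by Kashin (1975), Gluskin (1983) and, as ranks of perturbed identity matrices, Alon (2009). The width estimates we use are classical. The contribution is the reduction, in both directions, between these widths and RPCA.

### 1.2 Our contributions

- **The coverage–length curve.** Theorem 1 determines the minimax length up to constant factors in the length and in the parameters. It assumes known $r,\beta,\sigma$, observation probabilities known up to a constant factor, $\alpha\le 1/16$, and a sample size condition. The lower bound applies to every method, even on uncorrupted data.

- **An exact threshold.** For large square matrices with known uniform sampling and $2r\beta\le1$, finite length on uncorrupted data is possible down to miscoverage $2r\beta^2$, and no further (Theorem 2). A method that must be valid at every noise level cannot go below $\beta$. The same theorem shows that uncertain weights raise the threshold for finite worst-case length quadratically.

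- **An incoherent example.** In Section 4 the low-rank part has incoherence parameter one and condition number one, and every noise entry is at most $\sigma$. Nevertheless, coverage $1-\beta/8$ forces average length at least $\sigma\sqrt r$.

Section 2 gives the model and a two-stage procedure. Section 3 states the results, Section 4 presents the example, and Section 5 discusses what remains open. Proofs are in the appendix.

**Notation.** Matrices are $d_1\times d_2$, with $N=d_1d_2$, $n=d_1+d_2$ and $d=\min\{d_1,d_2\}$. For $1\le q<\infty$, let $\|A\|_{(q)}=(N^{-1}\sum_{ij}|A_{ij}|^q)^{1/q}$, and let $\|A\|_{(\infty)}=\max_{ij}|A_{ij}|$. For a set $T$ of positions, $A_T$ equals $A$ on $T$ and zero elsewhere. The parts of $T$ in row $i$ and column $j$ are $T_{i,*}$ and $T_{*,j}$. We call $T$ *$b$-dispersed* if $|T_{i,*}|\le bd_2$ and $|T_{*,j}|\le bd_1$ for all $i,j$. We use $1/0=\infty$ and $1/\infty=0$, and $C,C_0,C_1,C_2$ are absolute constants.

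## 2 Interval estimation in RPCA

### 2.1 Problem setup

Fix an integer $r\ge1$, and $\beta\in(0,1)$, $\sigma>0$ and $q\in[1,\infty]$. The data matrix is $Y=X+S$, where the deterministic pair $(X,S)$ belongs to
$$\Theta=\big\{(L+E,\,S):\ \operatorname{rank}L\le r,\ \ \|E\|_{(q)}\le\sigma,\ \ \operatorname{supp}S\text{ is }\beta\text{-dispersed}\big\}.$$
This is the model of Yuan et al. (2026), with their row and column sparsity condition and with approximate low rank made quantitative. The entries of $L$ and $S$ may be arbitrarily large. We observe $Y$ on a random set $\Omega$.

**Assumption 1 (Observation probabilities).** Positions enter $\Omega$ independently with probabilities $p_{ij}$. There are known numbers $\bar p_{ij}>0$ and $\kappa\ge1$ such that $\bar p_{ij}\le p_{ij}\le\kappa\bar p_{ij}\le0.9$. We write $p=\min_{ij}\bar p_{ij}$.

The case $\kappa=1$ is that of known weights. A procedure, possibly randomized, returns an interval $\widehat C(i,j)$ for each unobserved position. Its performance is measured by
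$$\mathrm{AvgCov}=\frac1{|\Omega^c|}\sum_{(i,j)\in\Omega^c}\mathbf 1\{X_{ij}\in\widehat C(i,j)\},\qquad \mathrm{AvgLength}=\frac1{|\Omega^c|}\sum_{(i,j)\in\Omega^c}\operatorname{length}\widehat C(i,j).$$
These are set to $1$ and $0$ if $\Omega^c$ is empty. A procedure is *$\alpha$-valid* if $\mathbb E[\mathrm{AvgCov}]\ge1-\alpha$ for all $(X,S)\in\Theta$ and all $P=[p_{ij}]$ allowed by Assumption 1. Taking infima over $\alpha$-valid procedures, define
$$\ell_{\rm all}(\alpha)=\inf\sup_{(X,S)\in\Theta,\,P}\mathbb E[\mathrm{AvgLength}],\qquad \ell_{\rm clean}(\alpha)=\inf\sup_{(X,0)\in\Theta,\,P}\mathbb E[\mathrm{AvgLength}].$$
The second quantity requires protection against corruption, but measures length only when none is present.

### 2.2 A two-stage procedure

The first stage equalizes the sampling rates. The second fits a low-rank matrix after discarding a nearly dispersed set of observations.

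**Algorithm 1.** *Inputs:* a trimming level $\beta'\in[0,1)$, a tolerance $\eta\in(0,1/2]$ and a half-length $h$.

1. Retain each $(i,j)\in\Omega$ independently with probability $p/\bar p_{ij}$. The resulting set $\Omega'$ has inclusion probabilities in $[p,\kappa p]$.

2. Find $\widehat L$ of rank at most $r$ and $F\subseteq\Omega'$ such that
$$\sum_i\big(|F_{i,*}|-(1+\eta)\kappa\beta'pd_2\big)_+\le\frac{4n}\eta,\qquad\sum_j\big(|F_{*,j}|-(1+\eta)\kappa\beta'pd_1\big)_+\le\frac{4n}\eta,\tag{2}$$
$$\|(Y-\widehat L)_{\Omega'\setminus F}\|_{(q)}\le(3\kappa p)^{1/q}\sigma.\tag{3}$$
Any measurable choice of solution may be used. If there is none, set $\widehat L=0$.

*Output:* $\widehat C(i,j)=[\widehat L_{ij}-h,\widehat L_{ij}+h]$.

**Remark 1.** Step 2 is nonconvex, and we make no claim about its running time. Unlike CP-RPCA, the procedure uses the noise bound $\sigma$. Theorem 2(c) shows that some such bound is needed for coverage above $1-\beta$.

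## 3 Theoretical results

### 3.1 Stability through Kolmogorov widths

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. The Kolmogorov $R$-width in $\ell_q^k$ of the octahedron $\operatorname{conv}\{\pm e_u\}$ is
$$w_q(R,k)=\inf\Big\{\max_{u\le k}\|M_{u,*}-e_u\|_q:\ M\in\mathbb R^{k\times k},\ \operatorname{rank}M\le R\Big\}.$$
It lies in $[0,1]$ and vanishes exactly when $k\le R$. For $a,b>0$, define
$$\Psi_q(a;R,b)=\begin{cases}a^{-1/q}\big/\,w_q\big(R,\lceil a/b^2\rceil\big),&a\le b,\\[2pt] a^{-1/q},&a>b.\end{cases}$$
To interpret this, note that about $a/b^2$ disjoint diagonal blocks of relative side $b$ cover a fraction $a$ of the matrix. Up to rounding, they fit inside the matrix when $a\le b$. The width measures how well a rank-$R$ matrix can imitate this pattern. The next lemma shows that no other pattern is substantially worse.

**Lemma 1.** *Let $R\ge1$ and $a,b,\tau>0$. Suppose that $\operatorname{rank}D\le R$, that $T$ is $b$-dispersed, that $|U|\le aN$, and that $\|D_{(T\cup U)^c}\|_{(q)}\le\tau$. Then at most $12aN$ entries of $D$ exceed $\tau\Psi_q(a;R,b)$ in absolute value.*

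For the exact threshold we need a sharp count, and can afford a larger cutoff. The following lemma is a stable version of the folklore fact that a rank-$R$ matrix with $b$-dispersed support has at most $Rb^2N$ nonzero entries.

**Lemma 2.** *Let $R\ge1$ and $\varepsilon>0$. Suppose that $\operatorname{rank}D\le R$, that $T$ is $b$-dispersed, that $|U|\le\varepsilon N$, and that $|D_{ij}|\le\tau$ outside $T\cup U$. Then at most $\{Rb(b+\sqrt\varepsilon)+\sqrt\varepsilon+\varepsilon\}N$ entries of $D$ exceed $R\tau$ in absolute value.*

The third lemma passes from the observed entries to the whole matrix.

**Lemma 3.** *Suppose that Assumption 1 holds and $d\ge2r$. Put*
$$\varepsilon=\frac{C_1r\log n}{\eta dp},\qquad b'=\frac{1+\eta}{1-\eta}\,\kappa\beta'.$$

*(a) If $(X,S)\in\Theta$ and $\beta'=\beta$, then (2)–(3) have a solution with probability at least $1-2e^{-n}$.*

*(b) For any fixed $Y$ and any $\beta'$, the following holds with probability at least $1-e^{-n}$. For every solution of (2)–(3), there are a $b'$-dispersed set $T$ and a set $U$ with $|U|\le\varepsilon N$ such that*
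$$\|(Y-\widehat L)_{(T\cup U)^c}\|_{(q)}\le(12\kappa)^{1/q}\sigma.$$

### 3.2 Minimax length and coverage thresholds

**Assumption 2 (Level and sample size).** We have $\alpha\le1/16$ and $\alpha dp\ge C_0r\log n$, for a sufficiently large absolute constant $C_0$.

For a uniformly sampled square matrix, this asks for order $r\alpha^{-1}\log n$ observations per row.

**Theorem 1.** *Under Assumptions 1 and 2, for every $q\in[1,\infty]$,*
$$\sigma\,\Psi_q(256\alpha;\,r,\,\beta)\ \le\ \ell_{\rm clean}(\alpha)\ \le\ \ell_{\rm all}(\alpha)\ \le\ 28\kappa^{1/q}\sigma\,\Psi_q(\alpha/300;\,2r,\,4\kappa\beta).$$
*Algorithm 1 attains the upper bound with $\beta'=\beta$, $\eta=1/2$ and $h$ equal to half the right-hand side.*

Classical width estimates turn this into explicit rates.

**Corollary 1.** *Under Assumptions 1 and 2, let $\ell$ be either $\ell_{\rm clean}(\alpha)$ or $\ell_{\rm all}(\alpha)$. The constants in $\asymp$ depend only on $\kappa$, $q$ and, where it appears, $m$.*

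*(a) If $\alpha\le\min\{\beta,r\beta^2\}/256$, then $\ell=\infty$.*

*(b) Suppose that $C_2\kappa^2r\beta^2\le\alpha\le\beta/256$. If $q<\infty$, then*
$$\ell\asymp\sigma\big\{\alpha^{-1/q}+\sqrt r\,(\beta/\alpha)^{2/q}\big\}.$$
*If $q=\infty$ and $\alpha/\beta^2\le r^m$ for a positive integer $m$, then $\ell\asymp\sigma\sqrt r$.*

*(c) If $\alpha>1200\kappa\beta$, then $\ell\asymp\sigma\alpha^{-1/q}$.*

**Remark 2.** An oracle that knows $L$ obtains length $2\sigma\alpha^{-1/q}$ from Markov's inequality. For $q\le2$, the first term in (b) dominates, so the oracle order is attainable throughout that range. For $q>2$, the second term dominates when $\alpha<r^{q/2}\beta^2$.

The constants in Theorem 1 are not optimized. The point at which the length becomes infinite can be located more precisely. Let
$$\alpha_{\rm clean}=\inf\{\alpha:\ell_{\rm clean}(\alpha)<\infty\},\qquad\alpha_{\rm all}=\inf\{\alpha:\ell_{\rm all}(\alpha)<\infty\}.$$

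**Theorem 2.** *Suppose that Assumption 1 holds with $\bar p_{ij}\equiv p$, and that $2r\beta\le1$. Let $d_1=d_2=d\to\infty$ with $r,\beta,\sigma,q,p,\kappa$ fixed, and put $\nu=(1-p)/(1-\kappa p)$.*

*(a) We have*
$$2r\beta^2-o(1)\le\alpha_{\rm clean}\le2\nu r\beta^2+o(1).$$
*In particular, $\alpha_{\rm clean}\to2r\beta^2$ when $\kappa=1$.*

*(b) If also $2r(1+\kappa)\beta\le1$, then*
$$r(1+\kappa)^2\beta^2-o(1)\le\alpha_{\rm all}\le2\nu r(1+\kappa)^2\beta^2+o(1).$$

*(c) If a single procedure is $\alpha$-valid for every $\sigma>0$ and has finite expected length when $Y=0$, then $\alpha\ge\beta-o(1)$.*

**Remark 3.** A procedure that satisfies (1) throughout $\Theta$ is valid at level $\alpha+\sup(\mathbb E[\Delta]+\mathbb E[\xi])$. Our lower bounds therefore constrain this sum for every solver, outlier detector and weight estimator. By part (c), the sum cannot fall below $\beta-o(1)$ uniformly over noise levels while the length stays finite. By part (a), a known noise bound and known weights move the best achievable miscoverage to $2r\beta^2$. For $\beta=0.05$, the limiting best coverage is then $99\%$ at rank two and $96\%$ at rank eight. These are worst-case statements, and they do not conflict with good performance under randomly placed corruptions.

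## 4 An explicit incoherent example

Let $r\ge4$ be a power of four. Then $\mathbb R^r$ has $r/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm r^{-1/2}$ (Calderbank et al., 1997). Take $t$ of these bases, with $2\le t\le r/2+1$, and let $M$ be the Gram matrix of their $k=tr$ vectors.

Set $q=\infty$, $\beta=1/k$ and $d_1=d_2=ks$. With $J$ the $s\times s$ all-ones matrix, define
$$L=\sigma\sqrt r\,M\otimes J,\qquad X=\sigma\sqrt r\,I_k\otimes J,\qquad S=-X.$$
Every entry of $X-L$ is $0$ or $\pm\sigma$, and $\operatorname{supp}S$ is $\beta$-dispersed.

The matrix $M/t$ is an orthogonal projection with constant diagonal. Hence $L$ has $r$ equal nonzero singular values, and all its row and column leverage scores equal $r/d$. Its incoherence parameter $\mu$ and its condition number are both one. Moreover, $\mu r\beta=1/t$, so for large $t$ the example satisfies the usual requirement that $\mu r\beta$ be small.

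Now permute the rows and the columns uniformly at random, and multiply by a random sign. We always have $Y=0$, so the data carry no information about the corrupted positions. Each $X_{ij}$ takes each of the values $\pm\sigma\sqrt r$ with probability $\beta/2$.

Suppose that Assumption 1 holds and a procedure has coverage at least $1-\beta/8$ on these instances. By Lemma 4 in the appendix, the expected fraction of its intervals with length at least $2\sigma\sqrt r$ is at least $\mathbb P(\Omega^c\ne\varnothing)-1/4\ge1/2$. Thus, on each instance,
$$\mathbb E[\mathrm{AvgLength}]\ge\sigma\sqrt r.$$
In contrast, the oracle intervals $L_{ij}\pm\sigma$ cover every entry.

## 5 Discussions

Given a noise bound and the sampling conditions above, low-rank structure permits coverage well beyond $1-\beta$ when $r\beta$ is small. The cost in length is governed by the width of an octahedron of dimension about $\alpha/\beta^2$.

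Three questions remain. First, our upper bound uses a nonconvex search, and we have not shown that the full curve is attainable efficiently. Second, with known weights, Theorem 2(b) places $\alpha_{\rm all}$ asymptotically between $4r\beta^2$ and $8r\beta^2$, and we have not determined the constant. Third, for $q=\infty$ our explicit rate requires $\alpha/\beta^2$ to be polynomial in $r$. Theorem 1 has no such restriction, so any estimate of $w_\infty$ outside that range transfers directly to interval length.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $\lambda=\tau\Psi_q(a;R,b)$, which we may assume finite. Since $\lambda\ge\tau a^{-1/q}$, at most $aN$ entries outside $T\cup U$ exceed $\lambda$ in absolute value. It therefore suffices to show that
$$B=\{(i,j)\in T:|D_{ij}|>\lambda\}$$
has at most $10aN$ elements. If $a>b$, this follows from $|T|\le bN$.

Let $a\le b$ and $k=\lceil a/b^2\rceil$. Finiteness of $\lambda$ gives $k>R\ge1$, so $2k\le4a/b^2$. Suppose that $|B|>10aN$. We extract an approximate identity matrix by a random selection of Turán type.

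Draw $(i_u,j_u)$, $u\le2k$, independently and uniformly from $B$. A given row has probability at most $bd_2/|B|$, and a given column has probability at most $bd_1/|B|$. For $u\ne v$, the indices $i_u$ and $j_v$ are independent. Hence
$$\mathbb P\{(i_u,j_v)\in T\}\le bd_2\frac{bd_1}{|B|}\le\frac{b^2}{10a},\qquad\mathbb P\{(i_u,j_v)=(i,j)\}\le\frac{b^2}{100a^2N}\quad\text{for all }(i,j).$$

Call $u$ *good* if $(i_u,j_v)\notin T\cup U$ for all $v\ne u$ and the vector $(D_{i_uj_v})_{v\ne u}$ has $\ell_q$ norm at most $\tau a^{-1/q}$. By a union bound, one of these positions lies in $T$ with probability at most $0.4$, and in $U$ with probability at most $0.04$. For $q=\infty$, the norm condition then holds automatically. For $q<\infty$,
$$\mathbb E\sum_{v\ne u}|D_{i_uj_v}|^q\,\mathbf 1\{(i_u,j_v)\notin T\cup U\}\le\frac{4a}{b^2}\cdot\frac{b^2\tau^q}{100a^2}=0.04\,\frac{\tau^q}a.$$
By Markov's inequality, each $u$ is good with probability at least $0.52$. Some outcome therefore has $k$ good indices.

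On these indices define $M_{uv}=D_{i_uj_v}/D_{i_uj_u}$. This $k\times k$ matrix has rank at most $R$, and every row satisfies
$$\|M_{u,*}-e_u\|_q<\tau a^{-1/q}/\lambda=w_q(R,k).$$
This contradicts the definition of the width. ∎

### A.2 Proof of Lemma 2

Discard the rows containing more than $\sqrt\varepsilon\,d_2$ positions of $U$. There are at most $\sqrt\varepsilon\,d_1$ of them.

Among the remaining rows, choose a basis of their span with maximal volume. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule, every remaining row is a combination of these at most $R$ rows with coefficients in $[-1,1]$.

At most $R(b+\sqrt\varepsilon)d_2$ columns meet $T\cup U$ in a basis row. Call these columns exceptional. In all other columns, the remaining rows have entries of size at most $R\tau$.

Thus an entry larger than $R\tau$ lies in a discarded row, or in $U$, or in both $T$ and an exceptional column. Each column contains at most $bd_1$ positions of $T$. Adding the three counts proves the lemma. ∎

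### A.3 Proof of Lemma 3

Let $V$ be a sum of independent $[0,1]$-valued variables. Bernstein's inequality and the lower Chernoff bound show that, for $\eta\le1/2$ and $x>0$, each of
$$V\le(1+\eta)\mathbb EV+x/\eta,\qquad V\ge(1-\eta)\mathbb EV-x/\eta\tag{4}$$
holds with probability at least $1-e^{-x}$.

**Part (a).** For $q<\infty$, put $\Lambda=\kappa pN\sigma^q/(2n)$ and $U_0=\{(i,j):|E_{ij}|^q>\Lambda\}$, so that $|U_0|\le2n/(\kappa p)$. For $q=\infty$, put $U_0=\varnothing$. Take $\widehat L=L$ and $F=\Omega'\cap(\operatorname{supp}S\cup U_0)$.

For a set $A$ of rows, $\sum_{i\in A}|F_{i,*}|$ has mean at most $\kappa\beta pd_2|A|+2n$. The analogous bound holds for columns. Apply (4) with $x=2n$ to all $2^{d_1}+2^{d_2}\le2^n$ such sets. Since $\sum_i(z_i)_+=\max_A\sum_{i\in A}z_i$, condition (2) holds with probability at least $1-e^{-n}$.

Condition (3) is immediate for $q=\infty$. For $q<\infty$, the sum $\sum_{\Omega'\setminus U_0}|E_{ij}|^q/\Lambda$ has mean at most $2n$. By (4) with $\eta=1/2$ and $x=n$, it is at most $5n$ with probability at least $1-e^{-n}$. As $5n\Lambda\le3\kappa pN\sigma^q$, condition (3) follows.

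**Part (b).** We count sign patterns, following Srebro et al. (2004). Warren's (1968) bound, in the form given by Alon (1995), states that $m\ge v$ real polynomials of degree at most two in $v$ variables have at most $(16em/v)^v$ sign patterns in $\{-,0,+\}^m$.

Fix a matrix $W$ and consider all sets
$$\{(i,j):|W_{ij}-L'_{ij}|>t\},\qquad\operatorname{rank}L'\le r,\quad t\ge0.$$
After factorizing $L'$, these sets are determined by the signs of $2N$ quadratics in $rn+1\le2N$ variables. There are therefore at most $(8en)^{rn+1}$ of them. Let $\mathcal B(W)$ consist of their intersections with a set of whole rows or a set of whole columns. Then $\log|\mathcal B(W)|\le Crn\log n$. By (4), with probability at least $1-e^{-n}$,
$$(1-\eta)p|B|\le|B\cap\Omega'|+H_0\quad\text{for all }B\in\mathcal B(W),\tag{5}$$
where $H_0=Crn(\log n)/\eta$ with a larger constant $C$.

Assume (5) for $W=Y$, and take any solution $(\widehat L,F)$. Write
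$$Z=Y-\widehat L,\quad B_t=\{(i,j):|Z_{ij}|>t\},\quad f(t)=|B_t\cap(\Omega'\setminus F)|,\quad H=H_0+4n/\eta.$$
For every row set $A$, (2) and (5) give
$$|B_t\cap(A\times[d_2])|-b'd_2|A|\le2\{f(t)+H\}/p.\tag{6}$$

Let $T_1$ contain the positions of the $\lfloor b'd_2\rfloor$ largest values of $|Z_{ij}|$ in each row, or the whole row if it is shorter. Define $T_2$ in the same way for columns. Then $T=T_1\cap T_2$ is $b'$-dispersed. This is the truncation rule of Yi et al. (2016), applied to the full residual matrix. Maximizing (6) over $A$ yields
$$|B_t\setminus T_1|=\sum_i\big(|(B_t)_{i,*}|-\lfloor b'd_2\rfloor\big)_+\le d_1+2\{f(t)+H\}/p.$$
Adding the corresponding column bound gives, for all $t\ge0$,
$$|B_t\setminus T|\le4f(t)/p+u,\qquad u=n+4H/p.$$

Let $U$ contain the positions of the $\lceil u\rceil$ largest values of $|Z_{ij}|$ outside $T$, or all such positions if there are fewer. Since $n\le2N/d$, we have $|U|\le\varepsilon N$ for a suitable $C_1$. Moreover,
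$$|B_t\setminus(T\cup U)|\le4f(t)/p\quad\text{for all }t\ge0.$$
For $q<\infty$, integrate against $qt^{q-1}\,dt$ and use (3) to obtain $\|Z_{(T\cup U)^c}\|_{(q)}^q\le12\kappa\sigma^q$. For $q=\infty$, use $f(\sigma)=0$. ∎

### A.4 Proof of Theorem 1

All our lower bounds use the following averaging argument.

**Lemma 4.** *Let $(X,S,P)$ be random, with $P$ satisfying Assumption 1 and $\mathbb P\{(X,S)\notin\Theta\}\le\delta$. Fix a set $Q$ of positions and two values at distance $2\lambda>0$. Suppose that, given the observed data, $X_{ij}$ takes each of these values with probability at least $\theta/2$ for every $(i,j)\in Q\setminus\Omega$. Let $G$ be the fraction of unobserved positions whose interval has length at least $2\lambda$, and let $\rho=\mathbb E[\,|Q\setminus\Omega|/|\Omega^c|\,]$, with $0/0=0$. Then every $\alpha$-valid procedure satisfies*
$$\alpha+\delta\ge\frac\theta2\,(\rho-\mathbb EG),\qquad G\le\min\Big\{1,\frac{\mathrm{AvgLength}}{2\lambda}\Big\}.$$
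*Validity is needed only on the instances in $\Theta$ that the prior can produce.*

*Proof.* The miscoverage averaged over the prior is at most $\alpha+\delta$. An interval shorter than $2\lambda$ omits one of the two values. At a position of $Q\setminus\Omega$, it therefore fails with conditional probability at least $\theta/2$. Averaging gives the first inequality. The second is Markov's inequality. ∎

**Upper bound.** Put $a=\alpha/300$ and $\Psi=\Psi_q(a;2r,4\kappa\beta)$. With $\beta'=\beta$ and $\eta=1/2$, we have $b'=3\kappa\beta$. Assumption 2 gives $d\ge2r$ and $\varepsilon\le a$.

On the events of Lemma 3, the matrix
$$D=\widehat L-L=E+S-(Y-\widehat L)$$
has rank at most $2r$. The set $T'=T\cup\operatorname{supp}S$ is $4\kappa\beta$-dispersed, and $\|D_{(T'\cup U)^c}\|_{(q)}\le13\kappa^{1/q}\sigma$.

By Lemma 1, at most $12aN$ entries of $D$ exceed $13\kappa^{1/q}\sigma\Psi$ in absolute value. At most $aN$ entries of $E$ exceed $\sigma\Psi$. Thus $h=14\kappa^{1/q}\sigma\Psi$ misses at most $13aN$ entries of $X$.

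Since $p_{ij}\le0.9$, we have $|\Omega^c|\ge N/20$ with probability at least $1-e^{-N/80}$. The expected miscoverage is therefore at most
$$260a+3e^{-n}+e^{-N/80}\le\alpha,$$
where the last step uses Assumption 2.

For the lower bound, take $p_{ij}=\bar p_{ij}$ and let $Q$ be the set of all positions. Then $\rho\ge1-0.9^N\ge15/16$. Let $\ell$ be the worst expected length of a given $\alpha$-valid procedure over instances with $S=0$.

**Lower bound when $256\alpha>\beta$.** Let $L=S=0$ and $\lambda=\sigma(32\alpha)^{-1/q}$. Let the $E_{ij}$ be independent, equal to each of $\pm\lambda$ with probability $8\alpha$, and zero otherwise.

The instance lies in $\Theta$ whenever at most $32\alpha N$ entries are nonzero. Chernoff's bound and Assumption 2 allow $\delta=e^{-16\alpha N/3}\le\alpha$. Lemma 4 with $\theta=16\alpha$ gives
$$\frac{15}{16}-\frac14\le\mathbb EG\le\frac\ell{2\lambda}+\frac1{16}.$$
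Hence $\ell\ge\lambda\ge\sigma(256\alpha)^{-1/q}$.

**Lower bound when $a:=256\alpha\le\beta$.** Put
$$k=\lceil a/\beta^2\rceil,\qquad\gamma=\tfrac12\sqrt{a/k},\qquad s_1=\lfloor\gamma d_1\rfloor,\qquad s_2=\lfloor\gamma d_2\rfloor.$$
Then $\gamma\le\beta$ and $k\gamma\le\frac12\sqrt{a^2/\beta^2+a}\le1$. Also $\gamma^2\ge\{4(\beta^{-2}+a^{-1})\}^{-1}\ge a^2/8$, so $\gamma d\ge1$ by Assumption 2. Hence $k$ disjoint diagonal blocks of size $s_1\times s_2$ fit in the matrix. They form a $\beta$-dispersed set of density
$$\theta=ks_1s_2/N\in[a/16,\,a/4].$$

Fix $w>w_q(r,k)$, and choose $M$ of rank at most $r$ with $\|M_{u,*}-e_u\|_q\le w$ for all $u$. Let $\lambda=\sigma a^{-1/q}/w$, and let $J$ be the $s_1\times s_2$ all-ones matrix. Padding with zeros, set
$$X=\lambda I_k\otimes J,\qquad L=\lambda M\otimes J,\qquad S=-X.$$
Then $\|X-L\|_{(q)}\le\lambda\theta^{1/q}w\le\sigma$, so $(X,S)\in\Theta$.

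Apply independent uniform row and column permutations and a random sign. Always $Y=0$, and each $X_{ij}$ equals each of $\pm\lambda$ with probability $\theta/2\ge8\alpha$, independently of the data. Lemma 4 with $\delta=0$ gives $\mathbb EG\ge15/16-1/8\ge1/2$.

The data have the same law as under the uncorrupted instance $(0,0)$, so $\ell\ge\lambda$. Letting $w\downarrow w_q(r,k)$ completes the proof, including the case of zero width. ∎

### A.5 Proof of Corollary 1

We include proofs of the classical estimates that we need (see Kashin, 1975; Gluskin, 1983; Alon, 2009). Part (c) uses the polynomial construction found in DeVore (2007).

**Lemma 5.**

*(a) If $k\ge16R$, then $w_q(R,k)\ge\frac14\min\{1,k^{1/q}R^{-1/2}\}$.*

*(b) If $2\le q<\infty$, then $w_q(R,k)\le(4k)^{1/q}\sqrt{q/R}$.*

*(c) If $k\le R^m$ for a positive integer $m$, then $w_\infty(R,k)\le8m/\sqrt R$.*

*Proof.* (a) Suppose that $\operatorname{rank}M\le R$ and that every row of $M-I$ has $\ell_q$ norm at most $w\le1/2$. Then
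$$k^2/4\le(\operatorname{tr}M)^2\le R\|M\|_F^2\le2Rk\big(1+w^2k^{(1-2/q)_+}\big).$$
Since $2R\le k/8$, this gives $w^2\ge k^{\min\{1,2/q\}}/(16R)$. For $q\ge2$ this is the claimed bound. For $q<2$ it contradicts $w\le1/2$, so the width is at least $1/2$.

(b) Draw $2k$ independent uniform vectors $x_u\in\{\pm1\}^R$, and put $M_{uv}=\langle x_u,x_v\rangle/R$. Khintchine's inequality gives $\mathbb E|M_{uv}|^q\le(q/R)^{q/2}$ for $u\ne v$. By Markov's inequality, some outcome has $k$ rows with $\sum_{v\ne u}|M_{uv}|^q\le4k(q/R)^{q/2}$. Take the corresponding principal submatrix.

(c) We may assume $\sqrt R>8m$. Choose a prime $z\in(\sqrt R/2,\sqrt R]$. There are $z^{4m+1}\ge R^m$ polynomials of degree at most $4m$ over $\mathbb F_z$. Their graphs are subsets of $\mathbb F_z^2$ of size $z$, and any two share at most $4m$ points. Take the Gram matrix of the indicators of $k$ such graphs, divided by $z$. It has rank at most $z^2\le R$, unit diagonal, and off-diagonal entries in $[0,8m/\sqrt R]$. ∎

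Parts (a) and (c) of the corollary follow directly from Theorem 1 and the definition of $\Psi_q$.

For part (b), take $C_2=153600$. The upper bound in Theorem 1 involves $k=\lceil\alpha/(4800\kappa^2\beta^2)\rceil\ge32r$, so Lemma 5(a) applies with $R=2r$. The lower bound involves $k'=\lceil256\alpha/\beta^2\rceil\ge r$. Use Lemma 5(b) when $2\le q<\infty$, together with the bound $w_q\le1$, which alone suffices when $q<2$. Both sides then have order
$$\sigma\alpha^{-1/q}\max\{1,\sqrt r\,(\beta^2/\alpha)^{1/q}\},$$
as claimed. For $q=\infty$ and $r\ge2$, we have $k'\le r^{m+8}$, and Lemma 5(c) applies. For $r=1$, use $w_\infty\le1$. ∎

### A.6 Proof of Theorem 2

**Upper bounds.** Only finiteness of the length matters here, and $\|E\|_{(\infty)}\le N^{1/q}\|E\|_{(q)}$. After enlarging $\sigma$, we may therefore take $q=\infty$. None of the error terms below depends on $\sigma$. Note also that $\Omega'=\Omega$.

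Fix $\eta$ and run Algorithm 1 with $h=(4r+1)\sigma$.

- For (a), take $\beta'=0$ and return the whole real line if (2)–(3) have no solution. When $S=0$, the pair $(L,\varnothing)$ is always a solution, so the length is at most $2h$.
- For (b), take $\beta'=\beta$. The length is always at most $2h$, and a solution exists with probability $1-o(1)$.

Suppose that a solution exists and the event of Lemma 3(b) holds. Then $|\widehat L_{ij}-L_{ij}|\le2\sigma$ outside a $(\beta+b')$-dispersed set and a set of size $o(N)$. By Lemma 2 with $R=2r$, the set $B=\{(i,j):|X_{ij}-\widehat L_{ij}|>h\}$ satisfies
$$|B|\le\{2r(\beta+b')^2+o(1)\}N.$$
By (5) with $W=X$ and by Hoeffding's inequality, with probability $1-o(1)$,
$$|B\setminus\Omega|\le\{1-(1-\eta)p\}|B|+o(N),\qquad|\Omega^c|\ge\{1-\kappa p-o(1)\}N.$$
These estimates are uniform over the model. Let $d\to\infty$ and then $\eta\downarrow0$. The resulting bound on the threshold is $2\nu r(\beta+\kappa\beta')^2+o(1)$, which gives both upper bounds.

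**Lower bound in (a).** Let $s=\lfloor\beta d\rfloor$, and let $Q$ consist of $r$ disjoint diagonal blocks of size $2s\times2s$. Let $Y$ equal $\lambda$ on $Q$ and zero elsewhere, and take $p_{ij}\equiv p$.

In each block, draw independent uniform sign vectors $x,y\in\{\pm1\}^{2s}$ subject to $\sum_ix_i=\sum_jy_j=0$, and put $X_{ij}=\lambda x_iy_j$. Put $X=0$ outside $Q$. Then $X$ has rank $r$, and $S=Y-X$ has at most $s$ nonzero entries in each row and column.

The data have the same law as under the uncorrupted instance $(Y,0)\in\Theta$. On $Q$, each $X_{ij}$ is uniform on $\{\pm\lambda\}$, independently of the data. If the worst expected length on uncorrupted instances is $\ell<\infty$, Lemma 4 with $\theta=1$ gives
$$\alpha\ge\frac12\Big\{\frac{4rs^2}{d^2}(1-p^N)-\frac\ell{2\lambda}\Big\}.$$
Let $\lambda\to\infty$.

**Lower bound in (b).** Fix $0<b_0<(1+\kappa)\beta$. Let $Q$ consist of $2r$ disjoint diagonal blocks of side $s=\lfloor b_0d\rfloor$. Let $L^0$ equal $2\lambda$ on the first $r$ blocks and zero elsewhere. Define $L^1$ in the same way using the last $r$ blocks.

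Draw $g$ uniformly from $\{0,1\}$ and set $X=L^g$. Independently at each position of $Q$, set
$$(Y_{ij},p_{ij})=\begin{cases}(L^{1-g}_{ij},\ \kappa p)&\text{with probability }1/(1+\kappa),\\(L^g_{ij},\ p)&\text{otherwise.}\end{cases}$$
Outside $Q$, set $Y_{ij}=0$ and $p_{ij}=p_*:=2\kappa p/(1+\kappa)$, which lies in $[p,\kappa p]$.

The expected number of corruptions in any row or column is at most $b_0d/(1+\kappa)$, and $b_0/(1+\kappa)<\beta$. Hoeffding's inequality and a union bound give $\delta=o(1)$, uniformly in $\lambda$.

For either value of $g$, each position of $Q$ independently shows $0$ with probability $p_*/2$, shows $2\lambda$ with probability $p_*/2$, and is otherwise missing. The data are thus independent of $g$, and $\Omega$ is an i.i.d. Bernoulli$(p_*)$ sample. If the worst expected length over the model is $\ell<\infty$, Lemma 4 with $\theta=1$ gives
$$\alpha+\delta\ge\frac12\Big\{\frac{2rs^2}{d^2}(1-p_*^N)-\frac\ell{2\lambda}-\delta\Big\}.$$
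Let $\lambda\to\infty$, then $d\to\infty$, and finally $b_0\uparrow(1+\kappa)\beta$.

**Part (c).** Let $s=\lfloor\beta d\rfloor\le d/2$, and draw $g$ uniformly from $\{0,\dots,d-1\}$. Set
$$X_{ij}=2\lambda\,\mathbf 1\{(j-i-g)\bmod d<s\},\qquad S=-X,\qquad p_{ij}\equiv p.$$
This instance lies in $\Theta$ with $L=0$ and $\sigma=2\lambda$, and $Y=0$. Each $X_{ij}$ takes each of the values $0$ and $2\lambda$ with probability at least $s/d$.

If the expected length at $Y=0$ is $\ell<\infty$, Lemma 4 gives
$$\alpha\ge\frac sd\Big(1-p^N-\frac\ell{2\lambda}\Big).$$
The procedure is valid for every $\sigma$, so we may let $\lambda\to\infty$. Hence $\alpha\ge\beta-o(1)$. ∎
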